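# WHEN DOES A STEIN-TYPE IMPROVEMENT SURVIVE THE SUPERPOSITION OF CHARGES?

Claude

*Autonomous unpublished manuscript*

In the electrostatic view of Stein-type estimation, taking the positive part spreads a point charge over a ball, and multiple shrinkage superposes several point charges. We ask whether spreading still lowers the risk after superposition. For a normal mean, the positive-part multiple shrinkage estimator dominates its untruncated version for all point targets and weights if and only if the dimension is three or four. In dimension $p$ it can be worse by an amount of order $\sqrt p$. For a spherical cloud of charge whose squared radius $R^2$ is constant or has a log-concave density, the exact condition under standard normal errors is $E[\exp(-R^2/2)]\ge 1/2$. Under the mean squared norm criterion for estimating functions, the positive results extend to all regular location families with $\triangle\log f\ge -p$, symmetric or not. For these families, spreading the charges jointly through an obstacle problem gives an improvement in every dimension $p\ge3$.

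*Key words and phrases:* Coulomb potential function, estimating function, James-Stein positive-part estimator, multiple shrinkage, obstacle problem, principle of superposition.

## 1. Introduction

The estimator of James and Stein (1961) has been modified in two directions. One is to lower its risk everywhere by removing the singularity at the target. The positive-part estimator (Baranchik, 1964) does this, as do the estimators of Berger and Bock (1976) and the generalized Bayes estimator for the harmonic prior (Kubokawa, 1991). See Maruyama and Takemura (2025, 2026) for recent work. The other direction is to shrink toward several targets at once. George (1986) did so by adding superharmonic pseudo-marginal densities, in particular those of positive-part estimators, and proved minimaxity by the method of Stein (1981). Bhagwat, Strawderman and George (2026) study proper Bayes minimax versions.

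Ohnishi and Yanagimoto (2003) placed both modifications in one picture. Let $x\in\mathbb R^p$, $p\ge3$, have the density $f(x-\mu)$. A potential function $w$ defines an estimating function and a risk,

$$G_w=-\nabla\log f(x-\mu)+\nabla\log w(x),\qquad \mathcal R(w,\mu)=E\big[\|G_w\|^2\big].$$

In the $\mathcal N_p(\mu,I_p)$ case this is the mean squared error of $x+\nabla\log w(x)$. The James-Stein estimator comes from the potential $u_C(x)=\|x\|^{2-p}$ of a unit point charge. Its positive part comes from

$$u_C^+(x)=\begin{cases} r_0^{2-p}\exp\{h(r_0^2-\|x\|^2)/2\}&\text{if }\|x\|<r_0=\sqrt{(p-2)/h},\\ \|x\|^{2-p}&\text{otherwise,}\end{cases}\tag{1.1}$$

with $h=1$. Those authors observed that (1.1) is the potential of the same unit charge spread over a ball. They also read multiple shrinkage as the principle of superposition.

The aim of this paper is to decide whether the two operations are compatible. If $v$ is the potential of a spread unit charge, when does

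$$\mathcal R\Big(\sum_{i=1}^k\alpha_i v(\cdot-m_i),\mu\Big)\le \mathcal R\Big(\sum_{i=1}^k\alpha_i u_C(\cdot-m_i),\mu\Big)\tag{1.2}$$

hold for all targets $m_i$, all weights $\alpha_i>0$ and all $\mu$? The risk is not linear in the potential, and the reflection argument behind the positive-part theorem needs a center of symmetry. The dominance results cited above either concern one target or compare with the maximum likelihood estimator. To our knowledge (1.2) has not been studied, even in the normal case.

The answer is governed by a factor of two: a weak charge yields twice as much total risk reduction when spread as when concentrated at a point. Consequently, if the charge is spread according to $\rho$, then (1.2) requires $2f*\rho\ge f$. Our main theorem shows that this linear condition is also sufficient, for normal errors and a wide class of spherical $\rho$. It also shows that the normal distribution is the least favorable one among regular densities with the same lower bound on $\triangle\log f$. For a normal mean it follows that the positive-part improvement survives superposition exactly when $p\le4$, and that Kubokawa's improvement survives in no dimension.

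The paper is organized as follows. Section 2 formulates the problem. Section 3 derives the necessary condition, and Section 4 proves the main theorem. Section 5 treats the positive part. In Section 6 we construct a joint spreading of the charges that works in all dimensions. Section 7 gives electrostatic interpretations. Two technical lemmas are proved in the Appendix.

## 2. Formulation of the problem

Throughout, $p\ge3$ and $f$ is *regular*, meaning that it is a positive density of class $\mathcal C^1$ with $\int\|\nabla\log f\|^2f\,dx<\infty$. In particular $\nabla f$ is integrable. We write $f_\mu(x)=f(x-\mu)$. For non-normal $f$ our statements concern estimating functions, and we do not discuss their roots.

For $h>0$, let $\mathcal F_h$ be the class of regular densities satisfying

$$\triangle\log f\ge -ph$$

in the sense of distributions. Each of the conditions (4.2) and (5.1) of Ohnishi and Yanagimoto (2003) makes $\log f+h_0\|x\|^2/2$ convex, and so implies $f\in\mathcal F_{h_0}$. Thus the spherical and the mutually independent $t$ distributions, including the Cauchy, are covered. So are all location mixtures of $\mathcal N_p(0,h^{-1}I_p)$.

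Let $\rho$ be a spherically symmetric probability measure, and let $R$ be the norm of a random vector with law $\rho$. Put $\kappa=(p-2)\omega_p$, where $\omega_p$ is the area of the unit sphere. The potential $v=u_C*\rho$ satisfies $-\triangle v=\kappa\rho$, and Newton's theorem gives

$$v(x)=E\big[\max(\|x\|,R)^{2-p}\big],\qquad \nabla v(x)=-(p-2)P(R\le\|x\|)\frac{x}{\|x\|^p}\quad\text{a.e.}\tag{2.1}$$

Hence $v$ is continuous with values in $(0,\infty]$, $v\le u_C$, and $\|\nabla v\|\le(p-2)v/\|x\|$. We call $\rho$ a *cloud* if $P(R=0)=0$.

A *system* is a measure $\sigma=\sum_{i=1}^k\alpha_i\delta_{m_i}$ with all $\alpha_i>0$. The potentials in (1.2) are $v*\sigma$ and $u_C*\sigma$. If $w=c+v*\sigma$ with a constant $c\ge0$, then

$$\|\nabla\log w(x)\|\le(p-2)\sum_{i=1}^k\|x-m_i\|^{-1}.\tag{2.2}$$

The right-hand side is square integrable with respect to $f_\mu$, so all our risks are finite. The *gain* over the likelihood estimating function is

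$$\Gamma(w,\mu)=\mathcal R(1,\mu)-\mathcal R(w,\mu)=\int\big\{2\nabla f_\mu\cdot\nabla\log w-f_\mu\|\nabla\log w\|^2\big\}dx.$$

We use the convention $1/\infty=0$, and $\eta_\varepsilon$ denotes a standard spherically symmetric mollifier.

PROPOSITION 2.1. *For any spherically symmetric probability measure $\rho$ and $w=c+v*\sigma$,*

$$\Gamma(w,\mu)=\int\nabla f_\mu\cdot\nabla\log w\,dx+\kappa\int\frac{f_\mu}{w}\,d(\rho*\sigma).\tag{2.3}$$

PROOF. The function $w_\varepsilon=w*\eta_\varepsilon$ is smooth, obeys (2.2), and satisfies

$$-\triangle\log w_\varepsilon=\|\nabla\log w_\varepsilon\|^2+\kappa\,\frac{\rho*\sigma*\eta_\varepsilon}{w_\varepsilon}.$$

Multiply by $\chi f_\mu$, where $\chi$ is a smooth cutoff function, and integrate by parts. As $\varepsilon\to0$, we have $\nabla\log w_\varepsilon\to\nabla\log w$ a.e. and $1/w_\varepsilon\to1/w$ locally uniformly. Pass to this limit using (2.2), and then let $\chi\uparrow1$ with $\sup\|\nabla\chi\|\to0$. We obtain

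$$\int\nabla f_\mu\cdot\nabla\log w\,dx=\int f_\mu\|\nabla\log w\|^2dx+\kappa\int\frac{f_\mu}{w}\,d(\rho*\sigma),$$

which gives (2.3). □

For point charges the last term vanishes, because $w=\infty$ at each charge. This is the Pythagorean relationship in Corollary 6.2 of Ohnishi and Yanagimoto (2003). For a cloud, put

$$w_0=c+u_C*\sigma,\qquad w_1=c+v*\sigma,\qquad L=\log(w_0/w_1)\ge0.$$

Subtracting two instances of (2.3) gives

$$\mathcal R(w_0,\mu)-\mathcal R(w_1,\mu)=-\int\nabla f_\mu\cdot\nabla L\,dx+\kappa\int\frac{f_\mu}{w_1}\,d(\rho*\sigma).\tag{2.4}$$

## 3. A necessary condition

A strong and distant charge acts as a constant potential. By Lemma 1 in the Appendix, any risk inequality that holds for all systems of two charges is inherited by the potentials of the form $1+\varepsilon v$. We now let $\varepsilon\to0$.

THEOREM 3.1. *For every regular $f$ and every cloud $\rho$,*

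$$\lim_{\varepsilon\to+0}\frac{\Gamma(1+\varepsilon u_C,\mu)}{\varepsilon}=\kappa f(-\mu),\qquad \lim_{\varepsilon\to+0}\frac{\Gamma(1+\varepsilon v,\mu)}{\varepsilon}=2\kappa(f*\rho)(-\mu).\tag{3.1}$$

*Hence, if (1.2) holds at $\mu$ for all systems of two charges, then $2(f*\rho)(-\mu)\ge f(-\mu)$.*

PROOF. For a cloud, and also for $\rho=\delta_0$, formula (2.3) reads

$$\frac{\Gamma(1+\varepsilon v,\mu)}{\varepsilon}=\int\frac{\nabla f_\mu\cdot\nabla v}{1+\varepsilon v}\,dx+\kappa\int\frac{f_\mu}{1+\varepsilon v}\,d\rho.$$

Since $\|\nabla f_\mu\|\,\|x\|^{1-p}$ is integrable, the first term tends to $\int\nabla f_\mu\cdot\nabla v\,dx=\kappa\int f_\mu\,d\rho$. The second term is zero when $\rho=\delta_0$. For a cloud, $v$ is finite $\rho$-a.e., so the second term also tends to $\kappa\int f_\mu\,d\rho$. By symmetry this equals $\kappa(f*\rho)(-\mu)$. The last assertion follows from Lemma 1. □

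The factor of two can be collected only once.

COROLLARY 3.1. *Let $f$ be regular, and let $\rho_1\ne\rho_2$ be clouds with bounded supports and potentials $v_1,v_2$. Then $\mathcal R(v_2*\sigma,\mu)>\mathcal R(v_1*\sigma,\mu)$ for some $\mu$ and some system $\sigma$ of two charges.*

PROOF. Otherwise Lemma 1 and (3.1) give $f*\rho_2\ge f*\rho_1$. Both sides are probability densities, so they agree a.e. The characteristic functions of $\rho_1$ and $\rho_2$ then agree near the origin. Being analytic, they agree everywhere, which is a contradiction. □

For example, Proposition 4.4 of Ohnishi and Yanagimoto (2003) improves on their cloud $\tilde\rho_C$ by another cloud $\tilde\rho_C^+$. That improvement never survives superposition.

## 4. A sufficient condition and its sharpness

Fix $h>0$ and put $\varphi(r)=\exp(-hr^2/2)$. We identify a function of $r$ with the corresponding function of $\|x\|$.

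THEOREM 4.1. *Suppose that a cloud satisfies*

$$E\big[\{2\varphi(R)-\varphi(r)\}1_{\{R>r\}}\big]\ge0\qquad\text{for all }r\ge0.\tag{4.1}$$

*Then $\mathcal R(v*\sigma,\mu)<\mathcal R(u_C*\sigma,\mu)$ for every $f\in\mathcal F_h$, every system $\sigma$ and every $\mu$.*

The proof treats one charge at a time. The other charges enter only through a positive superharmonic function, which the next proposition allows to be arbitrary. Define

$$K(r)=u_C(r)-v(r)=(p-2)\int_r^\infty s^{1-p}P(R>s)\,ds,\qquad N(r)=-\int_r^\infty K(s)\varphi'(s)\,ds.$$

Since $K$ is non-negative and non-increasing,

$$\nabla N=K\nabla\varphi,\qquad 0\le N\le\varphi K.\tag{4.2}$$

Moreover $N>0$ near the origin.

PROPOSITION 4.1. *Let $\rho$ be a cloud with bounded support satisfying (4.1). Let $F$ be a smooth positive function with $\triangle\log F\ge-ph$, and let $w$ be a positive superharmonic function on $\mathbb R^p$. Then*

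$$\int\frac{K\triangle F}{w}\,dx+\kappa\int\frac Fw\,d\rho\ \ge\ 2\int NF\,\frac{\|\nabla w\|^2}{w^3}\,dx.\tag{4.3}$$

PROOF. We have $w*\eta_\varepsilon\uparrow w$, and the gradients converge a.e. By dominated convergence on the left and Fatou's lemma on the right, we may assume that $w$ is smooth.

Put $\theta=1/w$ and $g=F/\varphi\ge F$. Both $\log g$ and $\log\theta$ are subharmonic. Hence $g$ and $g\theta$ are subharmonic. Also $\triangle\theta\ge2\|\nabla w\|^2/w^3$.

The functions $K$ and $N$ have compact supports and integrable weak gradients. Expand $\triangle(\varphi g)$ and integrate the term containing $\triangle\varphi$ by parts. Using (4.2), we find

$$\begin{aligned}\int K\theta\triangle F\,dx&=\int\varphi K\theta\triangle g\,dx+\int\nabla N\cdot(\theta\nabla g-g\nabla\theta)\,dx-\int g\theta\,\nabla K\cdot\nabla\varphi\,dx\\&=\int(\varphi K-N)\theta\triangle g\,dx+\int Ng\triangle\theta\,dx-\int g\theta\,\nabla K\cdot\nabla\varphi\,dx.\end{aligned}$$

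In the last line, the first integral is non-negative and the second is at least the right-hand side of (4.3). It remains to show that

$$D=\kappa\int\varphi g\theta\,d\rho-\int g\theta\,\nabla K\cdot\nabla\varphi\,dx\ge0.$$

Let $M(r)$ be the average of $g\theta$ over the sphere $\|x\|=r$. Subharmonicity gives $M'\ge0$. Polar coordinates and the substitution $M(r)=M(0)+\int_0^rM'(s)\,ds$ yield

$$\begin{aligned}\frac D\kappa&=E\Big[\varphi(R)M(R)+\int_0^RM(r)\varphi'(r)\,dr\Big]\\&=M(0)\,E[2\varphi(R)-1]+\int_0^\infty M'(r)\,E\big[\{2\varphi(R)-\varphi(r)\}1_{\{R>r\}}\big]\,dr.\end{aligned}$$

Both terms are non-negative by (4.1). □

PROOF OF THEOREM 4.1. Take $c=0$ in (2.4) and put $w_s=(1-s)w_0+sw_1$ for $0\le s\le1$. We will prove

$$\mathcal R(w_0,\mu)-\mathcal R(w_1,\mu)\ge2\sum_{i=1}^k\alpha_i\int_0^1\!\!\int N(x-m_i)f_\mu\frac{\|\nabla w_s\|^2}{w_s^3}\,dx\,ds.\tag{4.4}$$

The right-hand side is positive, since for $s<1$ the function $w_s$ is non-constant in every neighborhood of $m_i$.

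Suppose first that $R$ is bounded, so that $L$ has compact support. Each $w_s$ is superharmonic, $w_s\ge w_1$, and

$$L(x)=\sum_{i=1}^k\alpha_i\int_0^1\frac{K(x-m_i)}{w_s(x)}\,ds.$$

Let $F=\exp(\eta_\varepsilon*\log f_\mu)$, which is smooth and satisfies $\triangle\log F\ge-ph$. Then

$$-\int\nabla F\cdot\nabla L\,dx+\kappa\int\frac F{w_1}\,d(\rho*\sigma)\ge\sum_{i=1}^k\alpha_i\int_0^1\Big\{\int\frac{K(x-m_i)\triangle F}{w_s}\,dx+\kappa\int\frac F{w_s}\,d(\rho*\delta_{m_i})\Big\}ds.$$

Apply Proposition 4.1, with the origin moved to $m_i$, to each expression in braces. As $\varepsilon\to0$, both $F\to f_\mu$ and $\nabla F\to\nabla f_\mu$ locally uniformly. So (2.4) and Fatou's lemma give (4.4).

For unbounded $R$, replace $R$ by $\min(R,a)$. This preserves (4.1), because the left-hand side does not decrease for $r<a$ and becomes zero for $r\ge a$. As $a\to\infty$, the corresponding $v$, $\nabla v$ and $N$ converge a.e. The risks converge by (2.2) and dominated convergence, and Fatou's lemma again gives (4.4). □

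For many clouds, (4.1) reduces to its instance at $r=0$. Consider the "new better than used" condition

$$P(R^2>s+t)\le P(R^2>s)\,P(R^2>t)\qquad(s,t\ge0).\tag{4.5}$$

It holds when $R^2$ is constant or has a log-concave density, since the survival function is then log-concave.

THEOREM 4.2. *For a cloud satisfying (4.5), the following are equivalent.*

(a) $E[\exp(-hR^2/2)]\ge1/2$.

(b) *The inequality (1.2) holds strictly for every $f\in\mathcal F_h$, every system and every $\mu$.*

(c) *For the density of $\mathcal N_p(0,h^{-1}I_p)$, the inequality (1.2) holds at $\mu=0$ for every system of two charges.*

PROOF. Clearly (b) implies (c). For this normal density $(f*\rho)(0)/f(0)=E[\varphi(R)]$, so (c) implies (a) by Theorem 3.1.

Assume (a), and let $P(R>r)>0$. By (4.5), the conditional law of $R^2-r^2$ given $R>r$ is stochastically no larger than the law of $R^2$. Hence

$$E[\varphi(R)/\varphi(r)\mid R>r]\ge E[\varphi(R)]\ge1/2.$$

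This is (4.1), and Theorem 4.1 gives (b). □

*Example 4.1.* Spread each charge over a sphere of radius $a$. In the $\mathcal N_p(\mu,I_p)$ case the estimator is

$$x+\nabla\log\sum_{i=1}^k\alpha_i\max(\|x-m_i\|,a)^{2-p}.$$

It dominates the version with $a=0$ for all targets and weights if and only if $0<a\le\sqrt{2\log2}$. This bound does not depend on the dimension.

*Example 4.2.* In the same model let $\rho=\mathcal N_p(0,tI_p)$. Then $R^2$ has a log-concave gamma density, and $E[\varphi(R)]=(1+t)^{-p/2}$. So (1.2) holds for all systems and all $\mu$ if and only if $t\le4^{1/p}-1$. At $t=1$ the potential $v$ is the marginal density under the harmonic prior. Thus the domination proved by Kubokawa (1991) for one target fails for some pair of weighted targets in every dimension $p\ge3$.

## 5. The positive-part case

For a normal mean and $h=1$, the potential $u_C^+*\sigma$ gives the multiple shrinkage Stein estimator of George (1986) with point targets.

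THEOREM 5.1. *Let $u_C^+$ be defined by (1.1).*

(i) *If $p=3$ or $4$, then $\mathcal R(u_C^+*\sigma,\mu)<\mathcal R(u_C*\sigma,\mu)$ for every $f\in\mathcal F_h$, every system $\sigma$ and every $\mu$.*

(ii) *If $p\ge5$ and $f$ is the density of $\mathcal N_p(0,h^{-1}I_p)$, then $\mathcal R(u_C^+*\sigma,0)>\mathcal R(u_C*\sigma,0)$ for some system $\sigma$ of two charges.*

PROOF. Put $a=(p-2)/2$. By (2.1), $u_C^+$ is the potential of the cloud for which $S=hR^2/2$ has the distribution function

$$H_a(s)=(s/a)^{a+1}e^{a-s}\quad(0\le s\le a),\qquad H_a(s)=1\quad(s>a).$$

The density is proportional to $s^a(a+1-s)e^{-s}$ on $(0,a)$, and so is log-concave. By Theorem 4.2 it suffices to compare $1/2$ with

$$\beta_p=E[e^{-S}]=\int_0^\infty e^{-s}H_a(s)\,ds=e^{-a}+a\int_0^1t^{a+1}e^{a(1-2t)}dt.$$

For $0<s<a$ we have $\partial\log H_a(s)/\partial a=\log(s/a)-1/a<0$. Hence $\beta_p$ decreases in $p$. Direct integration gives

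$$\beta_3>\beta_4=\tfrac12\sinh1>\tfrac12.$$

The inequality $t^{5/2}\le(t^2+t^3)/2$ gives

$$\beta_5\le\tfrac19e^{3/2}-\tfrac7{36}e^{-3/2}<\tfrac12,$$

where the last step uses $e^3<81/4$. □

The systems in (ii) have distant targets and very unequal weights. The loss they cause is unbounded in the dimension.

PROPOSITION 5.1. *In the $\mathcal N_p(\mu,I_p)$ case with $h=1$, there are systems $\sigma_p$ of two charges such that*

$$\mathcal R(u_C^+*\sigma_p,0)-\mathcal R(u_C*\sigma_p,0)=\{1+o(1)\}\frac1e\sqrt{\frac p\pi}\qquad(p\to\infty).$$

PROOF. By Lemma 1 it suffices to compare $1+\varepsilon u_C^+$ with $1+\varepsilon u_C$. Put

$$n=p-2,\qquad\varepsilon=n^{n/2}e^{-\sqrt n},\qquad y=\|x\|^2/n,\qquad T=\sqrt{n/2}\,(1-y).$$

The two potentials differ only where $T>0$. There $\varepsilon u_C^+=e^A$ and $\varepsilon u_C=e^{A+B}$, with

$$A=\sqrt{n/2}\,(T-\sqrt2),\qquad B=\frac n2(y-1-\log y).$$

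In this region $-\triangle u_C^+/u_C^+=-\triangle f/f=p-\|x\|^2=\sqrt{2n}\,T+2$. After an integration by parts, (2.4) shows that the excess risk equals

$$E\Big[(\sqrt{2n}\,T+2)\Big\{\log\frac{1+e^{A+B}}{1+e^A}-\frac{e^A}{1+e^A}\Big\}1_{\{T>0\}}\Big].\tag{5.1}$$

As $p\to\infty$, $T$ converges in law to a standard normal variable $Z$. As a function of $T$, the expression in braces converges to $(T^2/2-1)1_{\{T>\sqrt2\}}$, locally uniformly off $\sqrt2$. Its absolute value is at most $1+B\le1+T^2/y$. Each fixed moment of $T$ and of $1/y$ is bounded for large $p$, which gives uniform integrability. Therefore (5.1) divided by $\sqrt{2n}$ tends to

$$E\big[Z(Z^2/2-1)1_{\{Z>\sqrt2\}}\big]=\frac1{e\sqrt{2\pi}}.\qquad\square$$

## 6. Spreading the charges jointly

Theorem 4.2 severely limits a cloud that is chosen without regard to the other charges. We now let the spreading depend on the whole system.

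For $u=u_C*\sigma$ and $\lambda>0$, let $u_\lambda$ be the largest function such that

$$u_\lambda\le u\quad\text{and}\quad\log u_\lambda+\frac{\lambda}{2p}\|x\|^2\text{ is subharmonic}.\tag{6.1}$$

This obstacle problem is a form of partial balayage (Gustafsson and Sakai, 1994), applied to the logarithm of the potential. For one unit charge at the origin, the maximum principle shows that $u_\lambda$ is (1.1) with $h$ replaced by $\lambda/p$. So (6.1) is another extension of the positive part to several targets.

THEOREM 6.1. *Let $p\ge3$, $f\in\mathcal F_h$ and $\lambda\ge4ph/3$. For every system and every $\mu$, the Pythagorean inequality*

$$E\big[\|G_u\|^2\big]\ge E\big[\|G_{u_\lambda}\|^2\big]+E\big[\|G_u-G_{u_\lambda}\|^2\big]\tag{6.2}$$

*holds, and the last term is positive.*

PROOF. Put $\ell=\log u_\lambda$ and $L=\log u-\ell\ge0$. By Lemma 2 in the Appendix and (2.2), $L$ has compact support and a square integrable gradient. Furthermore, $\triangle\ell=-\lambda$ where $L>0$, and $\|\nabla\ell\|^2\le\lambda$.

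The left-hand side of (6.2) minus the right-hand side equals

$$-2\int\nabla L\cdot(\nabla f_\mu-f_\mu\nabla\ell)\,dx.$$

Replace $f_\mu$ by $F=\exp(\eta_\varepsilon*\log f_\mu)$ and integrate by parts. The expression becomes

$$2\int LF\Big\{\triangle\log F+\lambda+\big\|\nabla\log F-\tfrac12\nabla\ell\big\|^2-\tfrac14\|\nabla\ell\|^2\Big\}dx\ \ge\ 2\Big(\frac{3\lambda}4-ph\Big)\int LF\,dx\ \ge0.$$

Letting $\varepsilon\to0$ proves (6.2). The last term is positive because $L$ is not constant. □

## 7. Electrostatic views

Formula (2.3) splits the gain into a field term and a contact term. The contact term weights each element of charge by the reciprocal of the potential at its position. A point charge sits in its own infinite potential and so forfeits this term. For a weak spread charge the two terms are equal to first order, which explains the factor of two in (3.1). Spreading recovers the contact term, but it also carries charge away from the place where $f_\mu$ is largest. Condition (a) of Theorem 4.2 says that the second effect costs at most one half.

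When there are many targets, even very small clouds recover a substantial amount.

PROPOSITION 7.1. *Let $f$ be regular. Suppose that systems $\sigma_j$, supported in a fixed ball, converge weakly to a non-zero measure with a bounded density $\nu$. Put $u=u_C*\nu$ and $v_a(x)=\max(\|x\|,a)^{2-p}$. Then*

$$\lim_{a\to+0}\lim_{j\to\infty}\big\{\mathcal R(u_C*\sigma_j,\mu)-\mathcal R(v_a*\sigma_j,\mu)\big\}=\kappa\int\frac{\nu}{u}f_\mu\,dx.$$

PROOF. For $a\le1$ both integrals in (2.4) are over a fixed ball. On this ball the potentials have a common positive lower bound. As $j\to\infty$, we have $u_C*\sigma_j\to u$ and $v_a*\sigma_j\to v_a*\nu$ in $W^{1,1}_{\rm loc}$, and the latter convergence is also locally uniform. So (2.4) converges to

$$-\int\nabla f_\mu\cdot\nabla\log\frac{u}{v_a*\nu}\,dx+\kappa\int\frac{\rho_a*\nu}{v_a*\nu}f_\mu\,dx,$$

where $\rho_a$ is uniform on the sphere of radius $a$. Since $u$ is of class $\mathcal C^1$, the function $v_a*\nu=u*\rho_a$ and its gradient converge locally uniformly to $u$ and $\nabla u$ as $a\to0$. The assertion follows. □

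For instance, take standard normal errors and $\mu=0$, and let $u$ be (1.1) with $h=1/2$. Then $\kappa\nu/u=p/2-\|x\|^2/4$ for $\|x\|^2<2(p-2)$. The limit is asymptotic to $p/4$, a quarter of the risk of the maximum likelihood estimator.

The potential of Section 6 also comes from a redistribution of charge. By Lemma 2, its charge density is

$$\kappa^{-1}u_\lambda\big(\lambda-\|\nabla\log u_\lambda\|^2\big)\ge0$$

on $\{u_\lambda<u\}$, and zero a.e. elsewhere. Since $u_\lambda=u$ outside a bounded set, Gauss's law shows that the total charge is still $\sum_i\alpha_i$. The conservation of charge that Ohnishi and Yanagimoto (2003) found for one target therefore persists. We do not know whether the constant $4/3$ in Theorem 6.1 can be lowered.

## Appendix

Lemma 1 is used in Sections 3 and 5, and Lemma 2 in Sections 6 and 7.

LEMMA 1. *Let $f$ be regular, and let $v$ be $u_C$ or the potential of a cloud. For $\varepsilon>0$ put $\sigma_m=\varepsilon\delta_0+\|m\|^{p-2}\delta_m$. Then $\mathcal R(v*\sigma_m,\mu)\to\mathcal R(1+\varepsilon v,\mu)$ as $\|m\|\to\infty$.*

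PROOF. By (2.1), $\|m\|^{p-2}v(x-m)\to1$ for each $x$. Write

$$\nabla\log(v*\sigma_m)=\frac{\varepsilon\nabla v(x)}{v*\sigma_m}+\frac{\|m\|^{p-2}\nabla v(x-m)}{v*\sigma_m}.$$

The first term is bounded in norm by $(p-2)/\|x\|$, so it converges to $\nabla\log(1+\varepsilon v)$ in $L^2(f_\mu)$. The second is bounded by $(p-2)/\|x-m\|$. It therefore suffices to show that $\int\psi^2\|x-m\|^{-2}dx\to0$ for $\psi=\sqrt{f_\mu}\in W^{1,2}(\mathbb R^p)$.

This convergence is clear for smooth $\psi$ with compact support. It extends to $W^{1,2}(\mathbb R^p)$ by density and Hardy's inequality

$$\int\frac{\psi^2}{\|x-m\|^2}\,dx\le\frac4{(p-2)^2}\int\|\nabla\psi\|^2dx.\qquad\square$$

We next use the following standard result on the obstacle problem (Kinderlehrer and Stampacchia, 1980, Chapters II and IV). If $\Psi$ is smooth on a closed ball $\overline B$, then its largest subharmonic minorant $P$ in $B$ belongs to $W^{2,q}(B)$ for every $q<\infty$. Moreover, $P=\Psi$ on $\partial B$, and $P$ is harmonic on $\{P<\Psi\}$.

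LEMMA 2. *The function $u_\lambda$ in (6.1) exists. Its logarithm $\ell$ belongs to $W^{2,q}_{\rm loc}$ for every $q<\infty$, and so is of class $\mathcal C^1$. The set $\Omega=\{u_\lambda<u\}$ is bounded and open, and contains all the $m_i$. Furthermore, $\triangle\ell=-\lambda$ on $\Omega$, and $\|\nabla\ell\|^2\le\lambda$ on $\mathbb R^p$.*

PROOF. Put $Q=\lambda\|x\|^2/(2p)$ and $\Phi=\log u+Q$. Let $\chi$ be smooth with $0\le\chi\le1$, equal to one for $\|x\|\le1$ and to zero for $\|x\|\ge2$. For large $A$ define

$$\ell_0(x)=\{1-\chi(x/A)\}\log u(x)+\chi(x/A)\,c_A,\qquad c_A=\min_{\|x\|\le2A}\log u.$$

On $\|x\|\ge A$ we have $-\triangle\log u=\|\nabla\log u\|^2=O(A^{-2})$. On $A\le\|x\|\le2A$ we have $\log u-c_A=O(1)$. Thus $\sup|\triangle\ell_0|=O(A^{-2})$. Fix $A$ so large that $\ell_0+Q$ is subharmonic. This function is a minorant of $\Phi$ and equals $\Phi$ for $\|x\|\ge2A$.

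Let $B=\{\|x\|<3A\}$ and $b=\max_{\partial B}\Phi$. Every subharmonic minorant of $\Phi$ in $B$ is at most $b$. Choose a smooth $\Psi\le\Phi$ on $\overline B$ that equals $\Phi$ where $\Phi\le b+1$ and is at least $b+1$ elsewhere. Then $\Phi$ and $\Psi$ have the same subharmonic minorants in $B$, so the quoted result applies to the largest one, $P$. Also $\{P<\Psi\}=\{P<\Phi\}$.

Since $P\ge\ell_0+Q$, we have $P=\Phi$ for $2A\le\|x\|\le3A$. Extending $P$ by $\Phi$ outside $B$ gives the largest subharmonic minorant on $\mathbb R^p$. Then $\ell=P-Q$ has all the stated properties, except possibly the gradient bound.

Let $x_0\notin\Omega$. The non-negative function $L=\log u-\ell$ vanishes at $x_0$, so $\nabla\ell(x_0)=\nabla\log u(x_0)$. Near $x_0$,

$$\triangle L\le\lambda-\|\nabla\log u\|^2.$$

If the right-hand side were negative at $x_0$, then $L$ would be strictly superharmonic near an interior minimum, which is impossible. So $\|\nabla\ell\|^2\le\lambda$ outside $\Omega$. In the bounded set $\Omega$ the components of $\nabla\ell$ are harmonic. The maximum principle for the subharmonic function $\|\nabla\ell\|^2$ completes the proof. □
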